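# The Faces of the Domain Determine the Regret of Squared Exponential Bandits with an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian process (GP) bandits with the squared exponential (SE) kernel when the reward depends on only $m$ unknown linear combinations of the $d$ inputs. The hard functions behind the recent regret lower bound on the hypersphere have this form, with $m=1$. We determine how much regret such functions can force on other domains. On every convex semialgebraic body, the minimax regret over $T$ steps at confidence $1-\delta$ is
$$\Theta\Big(\sqrt{T(\ln T/\ln\ln T)^{\kappa}\ln(1/\delta)}\Big)\qquad\text{for } e^{-\sqrt T}\le\delta\le 1/\ln T.$$
Here $\kappa$ is the larger of $m$ and the dimension of the union of all faces of dimension less than $m$. For $m<d$, it equals $m$ on polytopes and $d-1$ on the ball, and every integer in between occurs. The same exponent governs simple regret. On the cube, the ambient dimension leaves the exponent but survives as an unavoidable factor $2^{d/2}$, up to powers of $d$.

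## 1 Introduction

This paper concerns worst-case regret for noisy, frequentist GP bandits with the SE kernel. Write
$$\Lambda(t)=\ln t/\ln\ln t .$$
Iwazaki (2026) proved an $\Omega(\sqrt{T\Lambda(T)^{d-1}})$ lower bound on the hypersphere $\mathbb S^{d-1}\subset\mathbb R^d$. Ma and Scarlett (2026) later obtained $\Omega(\sqrt{T\Lambda(T)^{d}})$ on the cube. In both results the exponent of $\Lambda(T)$ is the dimension of the domain, and it is optimal.

A standard remedy for a large dimension is to assume that $f(x)=g(Ux)$, where $U$ is an unknown $m\times d$ matrix and $m$ is small (Djolonga et al., 2013; Wang et al., 2016). If $U$ were known, the exponent would be $m$. However, each hard function of Iwazaki (2026) depends on $x$ through a single inner product. On the hypersphere, therefore, even $m=1$ does not lower the exponent.

We ask how far this lower bound extends to other domains. The answer is given by the faces of the convex hull $K$ of the domain. The optimal exponent is
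$$\kappa=\max\{m,\ \dim E\},\qquad E=\text{the union of the faces of $K$ of dimension at most } m-1. \tag{1}$$

**Contributions.**

- We prove lower and upper bounds with exponent $\kappa$ for simple and cumulative regret (Theorems 3.1 and 3.2). They cover convex semialgebraic bodies and their boundaries, and all connected compact semialgebraic domains when $m=1$. Table 1 lists examples. For $m\le d-2$, the cube is easier than its inscribed ball.
- We show that $\kappa$ is the least dimension of a semialgebraic subset that has the same $m$-dimensional projections as the domain (Theorem 5.1). An optimal algorithm searches only this subset and never estimates $U$.
- On the cube, we determine the leading constant up to powers of $d$ (Theorem 3.3).
- We show that some regularity of the domain is needed: for $m\le d-2$, a typical convex body has no regret exponent (Proposition 6.1).

*Table 1. The exponent $\kappa$ in the regret $\sqrt{T\Lambda(T)^\kappa}$, for $1\le m\le d-1$. The entries are derived in Appendix E.*

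| Domain | $\kappa$ |
|---|---|
| Polytope (cube, simplex, $\ell_1$-ball) | $m$ |
| Ball, hypersphere, $\ell_p$-ball with rational $1<p<\infty$ | $d-1$ |
| $(j\text{-ball})\times[-1,1]^{d-j}$ with $2\le j\le d$ | $\min\{m+j-2,\ d-1\}$ |
| Product of $n$ discs ($d=2n$) | $n+\lfloor (m-1)/2\rfloor$ |
| Complex $n\times n$ density matrices ($d=n^2-1$) | $\max\{m,\ 2nr-r^2-1\}$ with $r=\lfloor\sqrt m\rfloor$ |

**Limitations.** The results are asymptotic for a fixed domain. For expected regret and for constant $\delta$, the bounds differ by a factor $\sqrt{\ln\ln T}$, whose exponent does not depend on the dimension. We do not address computational efficiency.

### 1.1 Related Works

**Regret bounds for the SE kernel.** The first lower bounds are due to Scarlett et al. (2017), and Cai and Scarlett (2021) refined their dependence on $\delta$. Iwazaki (2026) found the correct exponent on the hypersphere. Janz et al. (2026) determined the maximum information gain $\gamma_T$ on the cube, and Ma and Scarlett (2026) proved an $\Omega(\sqrt{T\gamma_T/\ln T})$ bound for general kernels. These results concern one known kernel. Applied to our problem with $U$ fixed, they give only the exponent $m$.

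**Unknown subspaces.** Djolonga et al. (2013) estimate $U$ under a nondegeneracy condition on the gradients of $f$, and Wang et al. (2016) search a random subspace. Rajaraman et al. (2023) study single-index bandits on the ball with a known link $g$. Dey et al. (2026) allow an unknown link when the arms are drawn at random. In approximation theory, functions of one linear form have been hidden in caps of the ball (Mayer et al., 2015) and in corners of the cube (Doerr and Mayer, 2021). Our constructions build on these two ideas. We are not aware of an earlier formula for the regret in terms of the faces of the domain.

**Projections of convex bodies.** Lemma 4.3 is a quadratic version of a theorem of Asplund (1963). The first step of Theorem 5.1 reproves, for semialgebraic bodies, a known genericity property of projections (see Ewald et al., 1970). Barvinok (2001) used topology to improve a face-dimension bound for positive semidefinite matrices, and our argument has the same flavor. Barov et al. (2002) construct sets of minimal *topological* dimension with the same projections as a convex set. That notion does not control regret, because a Cantor set can carry as many independent polynomials as the whole space.

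## 2 Preliminaries

### 2.1 Basic Problem Description

Fix $1\le m\le d$. Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k(y,y')=\exp(-\|y-y'\|^2/\theta)$ on $\mathbb R^m$. Define
$$\mathcal U=\{U\in\mathbb R^{m\times d}:UU^\top=I_m\},\qquad \mathcal F_m=\{x\mapsto g(Ux):U\in\mathcal U,\ \|g\|_k\le B\}.$$

The learner knows a compact domain $\mathcal X\subset\mathbb R^d$ and the class $\mathcal F_m$, but not the reward $f\in\mathcal F_m$. At step $t$ it chooses $x_t\in\mathcal X$, possibly at random, and observes $y_t=f(x_t)+\xi_t$. The noises $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables. After $T$ steps it reports $\hat x\in\mathcal X$. The cumulative and simple regrets are
$$R_T=\sum_{t\le T}\Big(\max_{\mathcal X}f-f(x_t)\Big),\qquad r_T=\max_{\mathcal X}f-f(\hat x).$$

We use three minimax quantities.

- $T^*(\epsilon,\delta)$ is the least $T$ for which some algorithm has $\mathbb P_f(r_T>\epsilon)\le\delta$ for all $f\in\mathcal F_m$.
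- $R^*(T,\delta)$ is the infimum of all $R$ for which some algorithm has $\mathbb P_f(R_T>R)\le\delta$ for all $f\in\mathcal F_m$.
- $\bar R^*(T)$ is the infimum over algorithms of $\sup_{f\in\mathcal F_m}\mathbb E_fR_T$.

Unless stated otherwise, constants and thresholds may depend on $\mathcal X,m,\theta,B,\sigma$. They never depend on $T,\epsilon,\delta$.

### 2.2 Summary of the Existing Proof

Iwazaki (2026) truncates the spherical harmonic expansion of a point mass at $z$ at degree $N\asymp\Lambda(1/\epsilon)$. After scaling, this gives a polynomial in $x^\top z$ with a peak of height $2\epsilon$ and width of order $1/N$. About $N^{d-1}$ such peaks fit on the hypersphere, and a change of measure turns this count into regret.

That change of measure adds two hard functions, and such a sum need not belong to $\mathcal F_m$. We instead compare with the zero function, as in Scarlett et al. (2017) and Ma and Scarlett (2026).

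**Definition 2.1.** A family $f_1,\dots,f_M\in\mathcal F_m$ is *$(\epsilon,W)$-hard* if $\max_{\mathcal X}f_i=2\epsilon$ for every $i$, and $M^{-1}\sum_i f_i(x)^2\le\epsilon^2/W$ for every $x\in\mathcal X$.

**Lemma 2.2 (Change of measure).** Suppose that an $(\epsilon,W)$-hard family exists with $W\ge20$. Let $0<\delta\le1/3$ and $T<\frac{\sigma^2W}{2\epsilon^2}\ln\frac1\delta$. Then for every algorithm there is an $i$ such that
$$\mathbb P_{f_i}(r_T>\epsilon\text{ and }R_T>T\epsilon)>\delta.$$

The proof is in Appendix A.

### 2.3 Summary of Semialgebraic Sets and Faces

A set is *semialgebraic* if it is a finite Boolean combination of solution sets of polynomial inequalities. We use the following standard facts about semialgebraic sets and maps (Bochnak et al., 1998, Chapters 2 and 9).

- **(S1)** First-order definitions preserve semialgebraicity. Closures preserve dimension, and images do not increase it. If the fibers of a map have dimension at most $j$, the dimension of its domain exceeds that of its image by at most $j$. Every surjection has a semialgebraic section.
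- **(S2)** A set of dimension $s$ has a coordinate projection to $\mathbb R^s$ with nonempty interior. The domain of a function splits into finitely many semialgebraic $C^1$ manifolds, on each of which the function is $C^1$.
- **(S3)** A compact set has a finite semialgebraic triangulation in which a prescribed closed semialgebraic subset is a subcomplex.
- **(S4)** Let $D_n(S)$ be the dimension of the space of polynomials of degree at most $n$, restricted to $S$. Then $D_n(S)=O(n^{\dim S})$. This is the Hilbert polynomial bound for the Zariski closure of $S$, which has the same dimension as $S$.

Each point $x$ of a compact convex set $K$ lies in the relative interior of a unique face. The direction space of this face is
$$V_x=\{v: x\pm tv\in K\text{ for some }t>0\}.$$
Thus the set in (1) is $E=\{x\in K:\dim V_x\le m-1\}$. For $m=1$, it is the set of extreme points.

**Assumption 2.3.** The domain $\mathcal X$ is compact and semialgebraic, and $K=\operatorname{conv}\mathcal X$ has nonempty interior. In addition, one of the following holds:

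1. $\mathcal X=K$;
2. $\mathcal X=\partial K$ and $m\le d-1$;
3. $\mathcal X$ is connected and $m=1$.

By (S1) and Carathéodory's theorem, $K$ and $E$ are then semialgebraic. The three cases enter the proofs only through their common consequence
$$E\subset\mathcal X,\quad\text{and every continuous map }\mathbb S^{m-1}\to\mathcal X\text{ extends continuously to the $m$-ball.} \tag{2}$$
In case 2, this holds because $\partial K$ is a topological sphere of dimension greater than $m-1$. In case 3, it holds because $\mathcal X$ is path connected by (S3).

## 3 Tight Regret Bounds with an Unknown Subspace

The theorems of this section are proved in Appendix D.

**Theorem 3.1 (Simple regret).** Under Assumption 2.3, there are $c,C>0$ such that, for all sufficiently small $\epsilon$ and all $\delta\in(0,1/3]$,
$$c\,\frac{\sigma^2}{\epsilon^2}\Lambda(1/\epsilon)^{\kappa}\ln\frac1\delta\ \le\ T^*(\epsilon,\delta)\ \le\ C\,\frac{\sigma^2}{\epsilon^2}\Lambda(1/\epsilon)^{\kappa}\ln\frac{\ln(1/\epsilon)}\delta .$$

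**Theorem 3.2 (Cumulative regret).** Under Assumption 2.3, there are $c,C>0$ such that, for all sufficiently large $T$ and all $\delta\in[e^{-\sqrt T},1/3]$,
$$c\,\sigma\sqrt{T\Lambda(T)^{\kappa}\ln\frac1\delta}\ \le\ R^*(T,\delta)\ \le\ C\,\sigma\sqrt{T\Lambda(T)^{\kappa}\ln\frac{\ln T}\delta}.$$
Moreover,
$$c\,\sigma\sqrt{T\Lambda(T)^\kappa}\le\bar R^*(T)\le C\,\sigma\sqrt{T\Lambda(T)^\kappa\ln\ln T}.$$

The bounds on $R^*(T,\delta)$ agree up to a constant once $\delta\le1/\ln T$. On the cube we have $\kappa=m$, and the ambient dimension moves into this constant.

**Theorem 3.3 (The cube).** Let $\mathcal X=[-1,1]^d$. There are $c_m,C_m>0$, depending only on $m$, such that for all sufficiently large $T$,
$$c_m\frac{2^d}{d}\ \le\ \frac{R^*(T,1/T)^2}{\sigma^2\,T\Lambda(T)^m\ln T}\ \le\ C_m\,2^dd^m .$$

## 4 Proof Overview for the Lower Bounds

A polynomial of degree $N$ can have a peak of width $N^{-2}$ at the end of an interval. A spherical cap of depth $N^{-2}$ has diameter of order $N^{-1}$. Hence one linear form can localize a peak in all curved directions at once, and the other $m-1$ forms can handle up to $m-1$ flat directions. The lemmas below make this precise. Their proofs are in Appendix A.

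### 4.1 Hard Function Construction

Let $\mathsf T_j$ be the Chebyshev polynomials. We use the Dirichlet kernel, as Iwazaki (2026) does on the circle, in the form
$$\phi_N(t)=\frac{1+2\sum_{j=1}^N\mathsf T_j(1-2t)}{2N+1}.$$
For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients.

**Lemma 4.1 (Properties of the hard function).** Fix an integer $\ell\ge1$ and a number $Q\ge1$, and let $N=\lfloor\Lambda(1/\epsilon)/(2\ell)\rfloor$. Let $z\in\mathcal X$ and $U\in\mathcal U$. Let $q$ be a polynomial of degree at most two on $\mathbb R^m$ with $q(0)=0$, $|q|_1\le Q$, and $0\le q(U(x-z))\le1$ for $x\in\mathcal X$. Define
$$f(x)=2\epsilon\,e^{-\|U(x-z)\|^2/\theta}\,\phi_N\big(q(U(x-z))\big)^{\ell}.$$
If $\epsilon$ is below a threshold depending only on $\ell,Q,\theta,B$, then:

1. $\max_{\mathcal X}f=f(z)=2\epsilon$;
2. $f(x)^2\le4\epsilon^2\max\{1,N^2q(U(x-z))\}^{-\ell}$ for $x\in\mathcal X$;
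3. $f\in\mathcal F_m$.

### 4.2 Centers of the Hard Functions

The peak is narrow in all $d$ directions if $q(U(x-z))$ dominates a multiple of $\|x-z\|^2$. This motivates the following definition.

**Definition 4.2.** A point $z\in K$ is *$L$-pinned* if there are a vector $a$ with $\|a\|\le L$ and an orthogonal projection $P$ of rank at most $m-1$ such that
$$\|x-z\|^2\le a^\top(x-z)+L\|P(x-z)\|^2\qquad\text{for all }x\in K. \tag{3}$$
Let $Z_L$ be the set of these points, and let $Z=\bigcup_{L=1}^\infty Z_L$.

The right side of (3) involves at most $m$ linear forms. A given point of $E$ need not be pinned, since its face may not be exposed or the curvature may vanish there. Nevertheless, the pinned points are dense in $E$.

**Lemma 4.3.** We have $Z\subset E\subset\overline Z$. In particular, $\dim Z=\dim E$.

### 4.3 Bounding Regret

We use two families. In the first, $U$ is fixed and the peaks fill $UK$. In the second, the peaks are centered at pinned points, and $U$ changes with the center. The larger of the two gives the following lemma.

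**Lemma 4.4.** Under Assumption 2.3, there is $c_0>0$ such that an $(\epsilon,\,c_0\Lambda(1/\epsilon)^\kappa)$-hard family exists for all sufficiently small $\epsilon$.

Together with Lemma 2.2, this yields the lower bounds in Theorems 3.1 and 3.2.

## 5 Matching Upper Bounds

Call a compact set $S\subset\mathcal X$ *sufficient* if $US=UK$ for every $U\in\mathcal U$. A sufficient set contains a maximizer of every $f\in\mathcal F_m$.

For a polytope, the union of the $m$-dimensional faces is sufficient. Indeed, an extreme point $x$ of a fiber $\{x\in K:Ux=y\}$ satisfies $V_x\cap\ker U=\{0\}$, so $\dim V_x\le m$.

For other bodies, the faces of dimension at most $m$ can cover too large a set. For density matrices with $m=3$ and $n\ge3$, their union has dimension $4n-5$, whereas $\kappa=2n-2$. A topological argument removes the excess.

**Theorem 5.1.** Under Assumption 2.3, the least dimension of a sufficient semialgebraic set is $\kappa$.

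The proof is in Appendix B. For generic $U$, the boundary of $UK$ lifts to a sphere inside $E$. Adding one fixed set of dimension at most $m$ makes all these spheres contractible. A disc that fills such a sphere must project onto all of $UK$.

On a sufficient set, we approximate $f$ by a polynomial and run phased elimination.

**Lemma 5.2.** Let $S\subset\mathcal X$ be compact, nonempty and semialgebraic, and write $D_n=D_n(S)$. The following guarantees can be achieved uniformly over all $f\in\mathcal F_m$ with $\max_Sf=\max_{\mathcal X}f$. In both, $H=\ln(4D_{2N^2}/\delta)$ and $C_0$ is an absolute constant.

1. For sufficiently small $\epsilon$, $\delta\in(0,1/3]$ and $N=\lceil3\Lambda(1/\epsilon)\rceil$, at most $C_0\sigma^2\epsilon^{-2}D_{2N}H$ steps give $r_T\le\epsilon$ with probability at least $1-\delta$.
2. For sufficiently large $T$, $\delta\in[e^{-\sqrt T},1/3]$ and $N=\lceil3\Lambda(T)\rceil$, we have $R_T\le C_0\sigma\sqrt{TD_{2N}H}$ with probability at least $1-\delta$. For $\delta=1/\ln T$, we also have $\mathbb ER_T=O(\sigma\sqrt{TD_{2N}H})$.

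The proof is in Appendix C.

## 6 Discussion

**Finitely many candidate subspaces.** Suppose that $U$ belongs to a known finite list, as in variable selection. Then the exponent is $m$ on every domain satisfying Assumption 2.3. For the upper bound, choose a semialgebraic section of each map $U:\mathcal X\to U\mathcal X$, and apply Lemma 5.2 to the closure of the union of their images. For the lower bound, use the family with fixed $U$. Thus the excess $\kappa-m$ comes from having infinitely many candidate subspaces.

**General convex bodies.** Without a regularity assumption, the exponent need not exist. For a convex body $K$, define $\kappa_T(K)$ by $\bar R^*(T)^2=T\Lambda(T)^{\kappa_T(K)}$ with $\mathcal X=K$.

**Proposition 6.1.** Let $m\le d-2$. For all convex bodies $K\subset\mathbb R^d$ outside a meager set in the Hausdorff metric,
$$\liminf_{T\to\infty}\kappa_T(K)\le m<d-1\le\limsup_{T\to\infty}\kappa_T(K).$$

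The proof is in Appendix E. We leave open the exponent for $m\ge2$ on semialgebraic domains that violate (2).

## 7 Conclusion

Rewards of effective dimension one attain the full regret exponent on the hypersphere because every point of the hypersphere is extreme. On a polytope they attain only the exponent one. Formula (1) gives the exponent between these cases, and it tells how much a low effective dimension can reduce worst-case regret on a given domain.

## A Proofs of the Lemmas in Sections 2 and 4

Throughout, $\rho$ is the diameter of $K$. Lemmas F.1–F.3 are in Appendix F.

### A.1 Proof of Lemma 2.2

Let $\mathbb P_0$ be the law of the interaction under the zero reward, and put
$$Y_i=f_i(\hat x)^2+T^{-1}\sum_{t\le T}f_i(x_t)^2.$$
The average of the $Y_i$ is always at most $2\epsilon^2/W$. Hence $\mathbb E_0Y_i\le2\epsilon^2/W$ for some $i$.

By Markov's inequality, the event $\mathcal A=\{Y_i<\epsilon^2\}$ has $\mathbb P_0(\mathcal A)\ge0.9$. On $\mathcal A$, both $f_i(\hat x)$ and $T^{-1}\sum_tf_i(x_t)$ are less than $\epsilon$. Thus $\mathcal A$ implies $r_T>\epsilon$ and $R_T>T\epsilon$ for the reward $f_i$.

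The chain rule for the Kullback–Leibler divergence gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_i})=\frac{1}{2\sigma^2}\mathbb E_0\sum_tf_i(x_t)^2\le\frac{T\epsilon^2}{\sigma^2W}<\frac12\ln\frac1\delta.$$
Suppose that $\mathbb P_{f_i}(\mathcal A)\le\delta$. The binary entropy is at most $0.33$ on $[0.9,1]$. Data processing therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_{f_i})\ge0.9\ln(1/\delta)-0.33\ge\tfrac12\ln(1/\delta),$$
which is a contradiction. ∎

### A.2 Proof of Lemma 4.1

We have $\phi_N(0)=1$, $|\phi_N|\le1$ on $[0,1]$, and
$$\phi_N(\sin^2\omega)=\frac{\sin((2N+1)\omega)}{(2N+1)\sin\omega}.$$
Hence $\phi_N(t)^2\le1/\max\{1,N^2t\}$ on $[0,1]$. This proves properties 1 and 2.

For property 3, note that $|\cdot|_1$ is submultiplicative. The Chebyshev recurrence gives $|\mathsf T_j(1-2t)|_1\le7^j$, so $|\phi_N|_1\le7^N$. Therefore $p=(\phi_N\circ q)^\ell$ has degree at most $2\ell N$ and satisfies $|p|_1\le(7Q)^{\ell N}$. By Lemma F.1,
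$$\big\|2\epsilon\,e^{-\|\cdot\|^2/\theta}p\big\|_k\le2\epsilon\,\big(7Q(1+2\ell N\theta)\big)^{\ell N}=\epsilon^{1/2+o(1)},$$
because $\ell N\ln N=(\frac12+o(1))\ln\frac1\epsilon$. This is at most $B$ for small $\epsilon$. Translation by $Uz$ preserves the RKHS norm, so $f\in\mathcal F_m$. ∎

### A.3 Proof of Lemma 4.3

Suppose that $z$ satisfies (3) and $\dim V_z\ge m$. Then some $v\ne0$ has $Pv=0$ and $z\pm v\in K$. Adding (3) at these two points gives $2\|v\|^2\le0$, which is impossible. Hence $Z\subset E$.

Now fix $x_0\in E$ and $\eta>0$. Let $P$ be the orthogonal projection onto $V_{x_0}$, and let
$$K_0=\{x\in K:P(x-x_0)=0\}.$$
If $x_0\pm v\in K_0$, then $v\in V_{x_0}\cap\ker P=\{0\}$. So $x_0$ is an extreme point of $K_0$.

Let $A=\{x\in K:\|x-x_0\|\ge\eta\}$. The compact set $\operatorname{conv}(A\cap K_0)$ does not contain $x_0$. By separation and scaling, there is a vector $b$ with $b^\top(x-x_0)>\rho^2$ on $A\cap K_0$. Define
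$$\psi_\lambda(x)=b^\top(x-x_0)+\lambda\|P(x-x_0)\|^2-\|x-x_0\|^2 .$$

The open sets $\{\psi_\lambda>0\}$ increase with $\lambda$ and cover the compact set $A$. Fix $\lambda>0$ such that $\psi_\lambda>0$ on $A$. Since $\psi_\lambda(x_0)=0$, a minimizer $z$ of $\psi_\lambda$ over $K$ satisfies $\|z-x_0\|<\eta$. For every $x\in K$,
$$0\le\psi_\lambda(x)-\psi_\lambda(z)=\nabla\psi_\lambda(z)^\top(x-z)+\lambda\|P(x-z)\|^2-\|x-z\|^2 .$$
Thus $z\in Z$, which proves $E\subset\overline Z$. Finally, $Z$ is semialgebraic and $\dim\overline Z=\dim Z$ by (S1). ∎

### A.4 Proof of Lemma 4.4

It suffices to construct $M=\Omega(N^\kappa)$ functions from Lemma 4.1 such that $\sum_if_i(x)^2=O(\epsilon^2)$ uniformly on $\mathcal X$.

**The case $\kappa=m$.** Fix $U\in\mathcal U$, and take $\ell=m$ and $q(y)=\|y\|^2/\rho^2$. Theorem 5.1, whose proof does not use this lemma, gives $U\mathcal X=UK$. This set has nonempty interior. We can therefore choose $\Omega(N^m)$ centers $z\in\mathcal X$ whose images $Uz$ are $1/N$-separated. Property 2 and Lemma F.2 give the required bound on the sum.

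**The case $\kappa=\dim E>m$.** Take $\ell=d$. By Lemma 4.3 and (S2), some coordinate projection of $Z$ to $\mathbb R^\kappa$ has nonempty interior. Each $Z_L$ is compact, since $z$, $a$ and $P$ range over compact sets. By Baire's theorem, the projection of some $Z_L$ contains a cube. Fix this $L$. Lifting a grid in the cube gives $\Omega(N^\kappa)$ points of $Z_L\subset\mathcal X$ that are $1/N$-separated.

For each such point $z$, take $a$ and $P$ from (3). Choose $U\in\mathcal U$ whose row space contains $a$ and the range of $P$. Put
$$\beta=\frac1{L(\rho+\rho^2)},\qquad q(y)=\beta\big(a^\top U^\top y+L\|PU^\top y\|^2\big).$$
Then $q(U(x-z))$ is $\beta$ times the right side of (3). Hence
$$\beta\|x-z\|^2\le q(U(x-z))\le1\qquad\text{for }x\in K.$$
Also, $|q|_1\le\beta L(m+m^2)$, so Lemma 4.1 applies with the same $Q$ for all centers. Property 2 and Lemma F.2, now in $\mathbb R^d$, bound the sum. ∎

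## B Proof of Theorem 5.1

**Lower bound on the dimension.** A sufficient semialgebraic set projects onto $UK$, so its dimension is at least $m$. For $z\in Z$, choose $U$ whose row space contains $a$ and the range of $P$. By (3), $z$ is the only point $x\in K$ with $Ux=Uz$. Every sufficient set therefore contains $Z$, and $\dim Z=\dim E$ by Lemma 4.3.

**Construction.** If $m=d$, then $\mathcal X=K$ and we take $S=K$. Assume $m<d$. By (2) and (S3), we can triangulate $\mathcal X$ with $\overline E$ as a subcomplex. Let $S$ be the union of $\overline E$ and all simplices of dimension at most $m$. This is a compact semialgebraic set with $\dim S\le\kappa$. We show in three steps that it is sufficient.

**Step 1: generic projections.** For a unit vector $u$, let $h(u)=\max_{x\in K}u^\top x$, and let $F(u)$ be the face on which the maximum is attained. Define the semialgebraic set
$$\Sigma=\Big\{\Big(u,\frac{x-x'}{\|x-x'\|}\Big):u\in\mathbb S^{d-1},\ x,x'\in F(u),\ x\ne x'\Big\}.$$

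By (S2), split $\mathbb S^{d-1}$ into finitely many manifolds on which $h$ is $C^1$. Let $u$ lie in one of them, of dimension $j$, and let $x\in F(u)$. The nonnegative function $u'\mapsto h(u')-x^\top u'$ vanishes at $u$. Hence $x^\top\tau=\mathrm dh_u(\tau)$ for every tangent vector $\tau$ of this manifold at $u$.

It follows that differences of points of $F(u)$ are orthogonal to this tangent space. They are also orthogonal to $u$. The fiber of $\Sigma$ over $u$ thus has dimension at most $d-2-j$, and it is empty if $j=d-1$. By (S1), $\dim\Sigma\le d-2$.

For fixed $(u,w)\in\Sigma$, the $m$-dimensional subspaces $V$ with $u\in V\subset w^\perp$ form a Grassmannian of dimension $(m-1)(d-1-m)$. The union of these families over $\Sigma$ has dimension at most
$$d-2+(m-1)(d-1-m)=m(d-m)-1 .$$
This is less than the dimension of the Grassmannian of all $m$-dimensional subspaces.

Call $U$ *regular* if its row space lies outside this union. Regular matrices are dense in $\mathcal U$. By construction, a regular $U$ is injective on $F(u)$ for every unit vector $u$ in its row space.

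**Step 2: lifting the boundary.** Let $U$ be regular, and let $y\in\partial(UK)$ have outer unit normal $v$. Every preimage of $y$ in $K$ lies in $F(U^\top v)$. The matrix $U$ maps this face injectively into a hyperplane of $\mathbb R^m$, so the face has dimension at most $m-1$.

Thus $y$ has a unique preimage $s(y)\in K$, and $s(y)\in E$. The map $s:\partial(UK)\to E$ is continuous, since it inverts a continuous bijection between compact sets.

**Step 3: filling the boundary.** The set $UK$ is a topological $m$-ball. By (2), $s$ extends to a continuous map $UK\to\mathcal X$.

We use the following consequence of cellular approximation (Hatcher, 2002, Corollary 4.12). If all cells outside a subcomplex have dimension greater than $m$, then any map of the $m$-ball that sends the boundary into the subcomplex can be deformed into the subcomplex, keeping its boundary values fixed.

Hence $s$ has a continuous extension $\tilde s:UK\to S$. The map $U\tilde s:UK\to UK$ is the identity on the boundary. It is onto, since otherwise the ball would retract onto its boundary. This proves $US=UK$ for regular $U$.

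Finally, let $U\in\mathcal U$ and $x\in K$ be arbitrary. Choose regular $U_i\to U$ and points $s_i\in S$ with $U_is_i=U_ix$. Any limit point $s_\infty\in S$ satisfies $Us_\infty=Ux$. ∎

## C Proof of Lemma 5.2

We use phased elimination with optimal designs (Lattimore and Szepesvári, 2020, Chapter 22). The confidence level varies across phases, as in Auer and Ortner (2010). We control maxima of polynomials by taking powers, as in Bloom et al. (2012). By (S1), all data-dependent choices can be made measurably.

Let $\mathcal P_N$ be the polynomials of degree at most $N$ on $\mathbb R^d$, and write $D=D_{2N}$. By Lemma F.1, each $f\in\mathcal F_m$ is within
$$\zeta_N=\exp\big(-(\tfrac12+o(1))N\ln N\big)$$
of some $p_f\in\mathcal P_N$, uniformly on $K$. By (S4), $D_{N^2}\le4^N$ for large $N$, which we assume.

### C.1 Uniform Estimation

**Claim.** Let $A\subset S$ be compact and nonempty, let $\eta\ge6\zeta_N\sqrt D$, and let $\delta'\in(0,1)$. Put
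$$n=D\max\{1,\ 32\sigma^2\eta^{-2}\ln(2D_{2N^2}/\delta')\}.$$
With at most $2n$ queries in $A$, we can find $\hat f\in\mathcal P_N$ such that $\max_A|\hat f-f|\le\eta$ with probability at least $1-\delta'$.

*Proof.* Let $\pi$ be the measure from Lemma F.3 for degree $N$. Query each support point $x$ exactly $\lceil n\pi(x)\rceil$ times. This takes at most $n+D\le2n$ queries $x_t$, and
$$\max_Ap^2\le\frac Dn\sum_tp(x_t)^2\qquad\text{for all }p\in\mathcal P_N.$$

Thus $\sum_tp(x_t)p'(x_t)$ defines an inner product on $\mathcal P_N|_A$. Its reproducing kernel $w$ satisfies $\sum_tw(x,x_t)^2\le D/n$ for $x\in A$. Define $\hat f=\sum_tw(\cdot,x_t)y_t$. Then
$$\hat f-f=(p_f-f)+\sum_tw(\cdot,x_t)(f-p_f)(x_t)+G,\qquad G=\sum_tw(\cdot,x_t)\xi_t .$$
By Cauchy–Schwarz, the first two terms together have absolute value at most $\zeta_N(1+\sqrt{2D})\le\eta/2$.

Let $A'$ be the support of the measure from Lemma F.3 for degree $N^2$. Applying that lemma to $G^N$ gives
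$$\max_A|G|\le D_{N^2}^{1/(2N)}\max_{A'}|G|\le2\max_{A'}|G|.$$
Each $G(x)$ is a centered Gaussian variable with variance at most $\sigma^2D/n$. Since $|A'|\le D_{2N^2}$,
$$\mathbb P\big(\max_A|G|>\eta/2\big)\le2D_{2N^2}\exp\Big(-\frac{n\eta^2}{32\sigma^2D}\Big)\le\delta'.\qquad∎$$

### C.2 Simple Regret

Here $\zeta_N\sqrt D=\epsilon^{3/2+o(1)}$. The claim therefore applies with $A=S$, $\eta=\epsilon/2$ and $\delta'=\delta$. Reporting a maximizer of $\hat f$ on $S$ proves part 1.

### C.3 Cumulative Regret

Put $\epsilon_*=\sigma\sqrt{DH/T}$ and $\eta_j=B2^{-j}$. Let $J$ be the largest integer with $\eta_J\ge\epsilon_*$. For large $T$, we have $1\le J=O(\ln T)$. Also, $6\zeta_N\sqrt D=T^{-3/2+o(1)}\le\epsilon_*$.

Start from $S_1=S$. In phase $j=1,\dots,J$, apply the claim to $S_j$ with accuracy $\eta_j$ and failure probability $\delta_j=\delta2^{j-J-1}$. With the resulting estimate $\hat f_j$, set
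$$S_{j+1}=\Big\{x\in S_j:\hat f_j(x)\ge\max_{S_j}\hat f_j-2\eta_j\Big\}.$$
After phase $J$, play any point of $S_{J+1}$. Stop as soon as $T$ steps have been used.

If phases $1,\dots,j$ succeed, then $S_{j+1}$ contains a maximizer of $f$, and each of its points has regret at most $4\eta_j=8\eta_{j+1}$. Points of $S_1$ have regret at most $2B\le8\eta_1$. All phases succeed with probability at least $1-\delta$. In that case,
$$R_T\le\sum_{j=1}^J16\eta_jD\big(1+32\sigma^2\eta_j^{-2}(H+J-j)\big)+4\eta_JT\le16BD+\frac{2048\,\sigma^2DH}{\epsilon_*}+8T\epsilon_* . \tag{4}$$
The second inequality uses $\sum_{i\ge0}2^{-i}(H+i)\le4H$ and $\epsilon_*\le\eta_J<2\epsilon_*$. For large $T$, the right side is at most $C_0\sigma\sqrt{TDH}$.

If phase $j$ is the first to fail, all later queries still lie in $S_j$. The regret then exceeds the bound in (4) by at most $8T\eta_j$. The expected excess is at most
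$$\sum_{j=1}^J8T\eta_j\delta_j\le8J\delta\,T\epsilon_*,$$
which is $O(T\epsilon_*)$ when $\delta=1/\ln T$. ∎

## D Proofs of the Theorems in Section 3

### D.1 Proofs of Theorems 3.1 and 3.2

**Upper bounds.** Apply Lemma 5.2 to the set from Theorem 5.1. By (S4), $D_{2N}=O(N^\kappa)$ and $H=O(\ln(N/\delta))$. This gives all the stated upper bounds.

**Lower bounds.** The bound on $T^*$ follows directly from Lemmas 2.2 and 4.4. For cumulative regret, choose
$$\epsilon^2=\frac{c_0}{4\cdot5^\kappa}\cdot\frac{\sigma^2\Lambda(T)^\kappa}{T}\ln\frac1\delta .$$
Since $\ln(1/\delta)\le\sqrt T$, we have $\epsilon\le T^{-1/5}$ for large $T$. Hence $\Lambda(1/\epsilon)\ge\Lambda(T)/5$. Lemma 2.2 then applies with $W=c_0\Lambda(1/\epsilon)^\kappa$ and gives
$$R^*(T,\delta)^2\ge T^2\epsilon^2=\frac{c_0}{4\cdot5^\kappa}\,\sigma^2T\Lambda(T)^\kappa\ln\frac1\delta. \tag{5}$$
With $\delta=1/3$, the same lemma gives $\bar R^*(T)\ge T\epsilon/3$. ∎

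### D.2 Proof of Theorem 3.3

**Upper bound.** The union $S$ of the $m$-dimensional faces is sufficient, as shown in Section 5. It satisfies
$$D_{2N}(S)\le\binom dm2^{d-m}\binom{2N+m}m .$$
Apply Lemma 5.2 with $\delta=1/T$, for which $H=(1+o(1))\ln T$.

**Lower bound.** Put $n=d-m+1$ and write $x=(x',x'')\in\mathbb R^{m-1}\times\mathbb R^n$. For $v\in\{\pm1\}^n$, define
$$U_vx=(x',\,v^\top x''/\sqrt n),\qquad\tau_v(x)=n-v^\top x''.$$
On the cube, $\tau_v(x)=\|v-x''\|_1\in[0,2n]$.

We apply Lemma 4.1 with $\ell=m$, $Q=1$, $U=U_v$, and
$$q(y)=\frac{y_1^2+\dots+y_{m-1}^2+y_m^2/n}{4m}.$$
For each $v$, the centers are $z=(z',(1-j/N)v)$, where $z'\in\{0,\frac1N,\dots,\frac{N-1}N\}^{m-1}$ and $j$ is an integer in $[0,N/(2n)]$. Then $\tau_v(z)=nj/N\le1/2$, and on the cube
$$q(U_v(x-z))=\frac1{4m}\Big(\|x'-z'\|^2+\Big(\frac{\tau_v(x)}n-\frac jN\Big)^2\Big)\in[0,1].$$
The number $M$ of functions lies between $2^nN^m/(2n)$ and $2^nN^m$.

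Fix $x$. Distinct sign vectors have $\ell_1$-distance at least two, so at most one $v$ has $\tau_v(x)<1$. By Lemma F.2, the functions for this $v$ contribute at most $A_m\epsilon^2$ to $\sum_if_i(x)^2$, where $A_m$ depends only on $m$.

For all other functions, $q(U_v(x-z))\ge1/(16mn^2)$. Together they contribute at most
$$4\epsilon^2\,2^nN^m\,(16mn^2/N^2)^m,$$
which is at most $\epsilon^2$ for small $\epsilon$.

The family is therefore $(\epsilon,M/(A_m+1))$-hard. Hence Lemma 4.4 holds with $c_0=c_m'2^d/d$, where $c_m'>0$ depends only on $m$. Inequality (5) with $\kappa=m$ completes the proof. ∎

## E Details for Table 1 and Section 6

### E.1 The Entries of Table 1

- A polytope has finitely many faces, so $\dim E=m-1$.
- Every boundary point of a strictly convex body is extreme, so $\dim E=d-1$.
- Faces of a product are products of faces. For a $j$-ball times a cube, the faces in $E$ that use a boundary point of the ball cover a set of dimension $j-1+\min\{m-1,d-j\}$. There are only finitely many other faces.
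- In a product of $n$ discs, every face has even dimension. The faces of dimension $2i$ cover a set of dimension $n+i$.
- A face of the density matrices consists of those supported on a fixed $r$-dimensional subspace, and it has dimension $r^2-1$. The density matrices of rank at most $r$ form a set of dimension $2nr-r^2-1$.

### E.2 Proof of Proposition 6.1

We first show that $\bar R^*(T)$ is continuous in $K$ for fixed $T$. By Lemma F.1, all $f\in\mathcal F_m$ are Lipschitz with constant $b=2B/\sqrt\theta$. Let $K$ and $K'$ have Hausdorff distance at most $\eta$. Run an algorithm for $K$ on $K'$ by replacing each query with its nearest point in $K'$.

The mean of each observation and the optimal value change by at most $b\eta$. By Pinsker's inequality, the law of the simulated history changes by at most $\sqrt T\,b\eta/(2\sigma)$ in total variation. The expected regret thus increases by at most $2Tb\eta+BT^{3/2}b\eta/\sigma$. By symmetry, continuity follows.

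Consequently, for each integer $j\ge16$, the sets
$$\{K:\kappa_T(K)<m+1/j\text{ for some }T\ge j\},$$
$$\{K:\kappa_T(K)>d-1-1/j\text{ for some }T\ge j\}$$
are open. By Theorem 3.2, the first contains all polytopes. The second contains all bodies that are finite intersections of balls, since these are strictly convex and semialgebraic.

Polytopes are dense among convex bodies. So are finite intersections of balls, because each half-space defining a polytope can be replaced by a large ball. Both sets are therefore open and dense. Their intersection over all $j$ has a meager complement, and every body in it satisfies the claim. ∎

## F Helper Lemmas

**Lemma F.1 (The SE space).**

1. If $p$ is a polynomial on $\mathbb R^m$ of degree at most $n$, then $\|e^{-\|\cdot\|^2/\theta}p\|_k\le(1+n\theta)^{n/2}|p|_1$.
2. If $\|g\|_k\le B$, then $|\partial_v^ng|\le B(4/\theta)^{n/2}\sqrt{n!}$ for all unit vectors $v$ and all $n\ge0$. Consequently, each $f\in\mathcal F_m$ is within $B(2R/\sqrt\theta)^{N+1}/\sqrt{(N+1)!}$ of a polynomial of degree at most $N$ on $\{\|x\|\le R\}$.

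*Proof.* The functions $\sqrt{(2/\theta)^{|\alpha|}/\alpha!}\;y^\alpha e^{-\|y\|^2/\theta}$ form an orthonormal basis of the RKHS (Steinwart and Christmann, 2008, Section 4.4). Part 1 follows from the triangle inequality and the bound $\alpha!\le n^{|\alpha|}$ for $|\alpha|\le n$.

The reproducing property for derivatives (ibid., Corollary 4.36) and rotation invariance give
$$|\partial_v^ng|^2\le B^2\,\Big|\frac{\mathrm d^{2n}}{\mathrm dt^{2n}}e^{-t^2/\theta}\Big|_{t=0}\Big|=\frac{B^2(2n)!}{n!\,\theta^n}\le B^2(4/\theta)^nn!.$$
Taylor's theorem at the origin yields the last statement. ∎

**Lemma F.2 (Sums over separated points).** Let $Y\subset\mathbb R^\ell$ have pairwise distances at least $1/N$, and let $\beta>0$. For every $y_0\in\mathbb R^\ell$, the sum
$$\sum_{y\in Y}\max\{1,\beta N^2\|y-y_0\|^2\}^{-\ell}$$
is bounded by a constant depending only on $\beta$ and $\ell$.

*Proof.* By comparing volumes, at most $(2^{i+1}+1)^\ell$ points lie within distance $2^i/N$ of $y_0$. The sum is therefore at most $3^\ell+\sum_{i\ge1}(2^{i+1}+1)^\ell(\beta4^{i-1})^{-\ell}$, which is finite. ∎

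**Lemma F.3 (Optimal design).** Let $A\subset S$ be compact and nonempty, and let $n\ge1$. There is a probability measure $\pi$ on at most $D_{2n}(S)$ points of $A$ such that
$$\max_Ap^2\le D_n(S)\int p^2\,\mathrm d\pi\qquad\text{for all }p\in\mathcal P_n.$$

*Proof.* For any $r$-dimensional space of continuous functions on a compact set, the theorem of Kiefer and Wolfowitz (1960) gives a probability measure $\pi$ with $\max p^2\le r\int p^2\,\mathrm d\pi$ on that space. Apply it to $\mathcal P_n|_A$.

As a functional on $\mathcal P_{2n}|_A$, integration against $\pi$ lies in the convex hull of the point evaluations. These evaluations all map the constant $1$ to $1$, so they lie in an affine space of dimension at most $D_{2n}(S)-1$. By Carathéodory's theorem, a probability measure on at most $D_{2n}(S)$ points has the same integrals. ∎
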